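# An Elementary Proof of Two-Phase Learning in Flow-Based Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a one-neuron autoencoder trained on finitely many samples from an unbalanced two-mode Gaussian mixture, as the dimension tends to infinity. Aranguri and Insulla (2024) found that the resulting flow recovers the weights of the modes in a first phase and their variance in a second. Their derivation is heuristic and uses a partition function and a symmetry ansatz. We give an elementary proof. The output layer is a ridge regression, and solving it leaves one explicit function of the hidden neuron. Comparing the trained neuron with explicit ones then determines both phases, and one linear identity determines the generated sample. The result holds for every value of the dilation parameter. The proof also corrects several of the original formulas.

## 1 Introduction

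A flow-based generative model turns noise into data by following a velocity field fitted to samples. A two-mode Gaussian mixture is a basic test for such a model, because the field must get two things right: how often each mode is chosen, and how samples spread within it.

Aranguri and Insulla (2024), cited below as [AI], analyze this problem for a two-layer autoencoder with $n$ samples in dimension $d\to\infty$. They characterize the trained network (their Results 1 and 2) and compare the learned flow with the exact one (Result 3). Their main conclusion is that the weight $p$ and the variance $\sigma^2$ are both recovered (Corollary 6). The derivation passes through conjugate variables, a sample-symmetric ansatz, a zero-temperature limit and two systems of saddle-point equations.

We prove this conclusion without those tools. Our contributions are the following.

- We reduce training, at all times at once, to a single formula obtained by completing a square (Lemma 2).
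- We deduce the first phase by comparison with the Bayes classifier, and the second by comparison with a saturated neuron (Theorems 1 and 2).
- We find the generated sample in closed form (Theorem 3). This gives the recovery of $p$ and $\sigma^2$ without the limit $\kappa\to\infty$ taken in [AI].
- We prove that the learned flow keeps the mode it has selected, a step that [AI] leave implicit.

Some statements in [AI] do not hold exactly as printed, notably the finite-$n$ equations of Result 1 and the normalizations in Result 3 and Corollary 6. We prove corrected versions and explain each difference after the relevant statement. We do not revisit their mean squared error corollaries or their experiments.

## 2 Related Works

**Learning Gaussian mixtures.** The model, the overlaps and the two-phase picture are those of [AI], who extend the heuristic analysis of the balanced case by Cui et al. (2024). The second-phase formulas with frozen noise appear in the latter paper. Shah et al. (2023) give rigorous guarantees for gradient descent with polynomially many samples. Klinger et al. (2026) study when mode weights are learned under gradient flow on the population loss. We know of no earlier rigorous proof of the learning results of [AI].

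**Speciation.** Biroli et al. (2024) locate the window in which a sample commits to a mode. Aranguri et al. (2025) show that dilating this window allows the exact flow to be discretized with a dimension-independent number of steps. The quantile description of a one-dimensional flow in Proposition 1 is classical; see Bozorgnia (2026) for its use in speciation.

**Tools.** Eliminating a linear layer is the variable projection idea of Golub and Pereyra (1973). Lemma 1 includes a representer theorem in the spirit of Schölkopf et al. (2001). Lemma 3 uses the standard second-moment computation for Gaussian mixtures (Ingster and Suslina, 2003). Lemma 4 uses the variance bound of Cacoullos (1982), and reflects the known link between regularization and margins (Rosset et al., 2003). We carry out each of these steps in full.

## 3 Background

**Data and network.** Fix $p\in(0,1)$ and $\sigma,\lambda,\ell>0$, and let $\|\mu\|^2=d$. The samples are
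$$x_1^i=s_i(\mu+\sigma z_i),\qquad i=1,\dots,n,$$
where $s_i\in\{\pm1\}$, $\mathbb P(s_i=1)=p$ and $z_i\sim\mathcal N(0,\mathrm{Id}_d)$, all independent. The denoiser is
$$f(x)=cx+u\,\phi(x),\qquad \phi(x)=\tanh\Big(\frac{w\cdot x}{\sqrt d}+b\Big).$$

**Loss function.** For $\tau\in[0,1]$ put $\alpha=1-\tau$ and $x=\alpha x_0+\tau x_1^I$. Here $x_0\sim\mathcal N(0,\mathrm{Id}_d)$, and $I$ is an independent uniform index in $\{1,\dots,n\}$. We write $\mathsf E$ and $\mathsf P$ for averages over $(x_0,I)$ with the data fixed. For each $\tau$, a separate network minimizes
$$\hat{\mathcal R}_\tau=n\,\mathsf E\|f(x)-x_1^I\|^2+\lambda\|u\|^2+\ell\|w\|^2. \tag{1}$$
This is the loss of [AI] with infinitely many noise samples per data point, normalized as in their computations.

We allow $b=\pm\infty$, so that a minimizer exists. Negating $(u,w,b)$ does not change $f$, so we fix the sign by $\mathsf E[s_I\phi(x)]\ge0$. Our results hold for any measurable choice of global minimizers.

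**Flows.** The learned flow solves
$$\frac{d\hat X}{d\tau}=\frac{f(\hat X)-\hat X}{\alpha},\qquad \hat X(0)=X_0\sim\mathcal N(0,\mathrm{Id}_d), \tag{2}$$
with $X_0$ independent of the data. The exact flow $X$ has the same initial point. It uses the population denoiser, which by Bayes' rule is
$$\frac{\tau\sigma^2}{\Gamma^2}x+\frac{\alpha^2}{\Gamma^2}\mu\tanh\Big(\frac{\tau\,\mu\cdot x}{\Gamma^2}+h\Big),\qquad \Gamma=\sqrt{\alpha^2+\sigma^2\tau^2},\quad h=\tfrac12\log\tfrac p{1-p}. \tag{3}$$

**Separation into phases.** Given $\kappa>0$, the dilation of [AI] is $\tau_t=\kappa t/\sqrt d$ on $[0,1]$, continued linearly to $\tau_2=1$. We write $X_t=X(\tau_t)$ and $\hat X_t=\hat X(\tau_t)$. The dilation only reparametrizes (2), so the endpoints $X_2$ and $\hat X_2$ do not depend on $\kappa$.

Let $e_0=\mu/\sqrt d$ and let $\Phi$ be the standard normal distribution function. Define
$$\frac{d\nu_a}{da}=\tanh(a\nu_a+h),\qquad \nu_0=e_0\cdot X_0,\qquad S=\operatorname{sign}\big(\Phi(\nu_0)-(1-p)\big).$$
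Then $\mathbb P(S=1)=p$.

**Proposition 1 (Exact flow).** *We have $\nu_a\sim p\,\mathcal N(a,1)+(1-p)\,\mathcal N(-a,1)$, and $\Lambda=\sup_{a\ge0}|\nu_a-\nu_0-Sa|$ is almost surely finite. Moreover,*
$$X(\tau)=\Gamma\big(X_0+(\nu_{\tau\sqrt d/\Gamma}-\nu_0)e_0\big).$$
*In particular, $\|X_2-\sigma X_0-S\mu\|\le\sigma\Lambda$.*

The proof is in Appendix A. Note that the law of $\Lambda$ depends only on $p$.

## 4 Learning

The overlaps of the trained weights are
$$m=\frac{\mu\cdot u}d,\quad q_\eta^i=\frac{z_i\cdot u}d,\quad q=\frac{\|u\|^2}d,\qquad \omega=\frac{\mu\cdot w}d,\quad p_\eta^i=\frac{z_i\cdot w}d,\quad r=\frac{\|w\|^2}d.$$
We describe a neuron by its agreement with the label, $\psi=s_I\phi(x)$. Set
$$\pi_i=\mathsf E[\psi\mid I=i],\quad M=\mathsf E\psi,\quad Q=\mathsf E\psi^2,\qquad
\Delta=\frac{n+\sigma^2}{\lambda+n}-\frac{nM^2+\sigma^2\,\mathsf E\pi_I^2}{\lambda+nQ}. \tag{4}$$
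We will see that $\Delta$ measures the loss incurred by using $\phi$ in place of the true label.

Limits are in probability unless stated otherwise. The phrase "as $d\to\infty$ and then $n\to\infty$" refers to $\lim_n\limsup_d$.

### 4.1 First Phase

**Theorem 1 (Parameters in the first phase).** *Let $t\in[0,1]$.*

*(i) Fix $n$. Up to errors that vanish as $d\to\infty$,*
$$c=0,\quad m=\frac{nM}{\lambda+nQ},\quad q^i_\eta=\frac{\sigma\pi_i}{\lambda+nQ},\quad q=m^2+\sum_i(q^i_\eta)^2,\quad r=\omega^2+\sum_i(p^i_\eta)^2 .$$
*The parameters $(\omega,(p_\eta^i)_i,b)$ approach the set of minimizers of $n\Delta+\ell r$ on $\mathbb R^{n+1}\times[-\infty,\infty]$, where $\Delta$ is evaluated at*
$$\psi=\tanh\big(\kappa t(\omega+\sigma p^I_\eta)+s_Ib+\sqrt r\,Z\big),\qquad Z\sim\mathcal N(0,1)\text{ independent of }I.$$

*(ii) Let $t>0$. As $d\to\infty$ and then $n\to\infty$,*
$$\frac{\|u-\mu\|}{\sqrt d}\to0,\qquad \frac{\|w-\kappa t\mu\|}{\sqrt d}\to0,\qquad \tanh b\to2p-1 .$$

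The proof is in Appendix B.2.

Part (i) confirms the formulas of Result 1 in [AI] for $c$, for $m$ and for the average of the $q^i_\eta$. Substituting their values $\pi_i=M$ and $p^i_\eta=0$ into $n\Delta+\ell r$ gives their variational problem. That substitution is not exact at finite $n$. By Lemma 1, $w$ lies in the span of the data, so $\sum_ip^i_\eta=\sigma\omega$ in the limit. Hence $p_\eta=0$ and $r=\omega^2$ fail whenever $\omega\ne0$.

Part (ii) is their Corollary 1, from which $t=0$ must be excluded. At that time the last fraction in (4) is $(n\bar s^2+\sigma^2)(\mathsf E\phi)^2/(\lambda+nQ)$, where $\bar s=\mathsf Es_I$. It is maximal only at $b=\pm\infty$. What remains true is that $m\tanh b\to2p-1$.

### 4.2 Second Phase

Let $\eta=\sigma\sum_iz_i$, and define the learned mean and variance by
$$\mu_n=\frac{\sum_is_ix_1^i}{\lambda+n}=\frac{n\mu+\eta}{\lambda+n},\qquad \sigma_n^2=1+\sigma^2-\frac{n+\sigma^2}{\lambda+n}.$$
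Note that $\sigma_n^2>0$ and $\sigma_n^2=\sigma^2+O(1/n)$.

**Theorem 2 (Parameters in the second phase).** *Fix $n$ and $t\in(1,2]$, and let $\tau=t-1$. As $d\to\infty$,*
$$c\to\frac{\tau\sigma_n^2}{\alpha^2+\tau^2\sigma_n^2},\qquad \frac{\|u-(1-c\tau)\mu_n\|}{\sqrt d}\to0 .$$
*If instead each $x^i_1$ is paired in (1) with one frozen noise sample $x_0^i$, and $\xi=\sum_is_ix_0^i$, then*
$$c\to\frac{\tau\sigma_n^2}{\alpha^2\big(1-\frac1{\lambda+n}\big)+\tau^2\sigma_n^2},\qquad \frac1{\sqrt d}\Big\|u-(1-c\tau)\mu_n+\frac{c\alpha\,\xi}{\lambda+n}\Big\|\to0 .$$

The proof is in Appendix B.3. We include frozen noise because Result 2 of [AI] is computed in that setting.

In both cases the limiting overlaps are $m=n(1-c\tau)/(\lambda+n)$ and $q_\eta^i=\sigma(1-c\tau)/(\lambda+n)$, as in [AI]. Our expressions for $c$ and $q$, and the sign of the $\xi$ component, correct their printed ones and agree with Cui et al. (2024). Letting $n\to\infty$ gives the coefficients of (3).

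## 5 Generation

The learned flow selects the same mode as the exact flow, and then treats that mode as $\mathcal N(S\mu_n,\sigma_n^2\mathrm{Id}_d)$.

**Theorem 3 (The generated sample).** *There are events $\mathcal A_{n,d}$ with $\lim_n\liminf_d\mathbb P(\mathcal A_{n,d})=1$ such that, for each sufficiently large $n$,*
$$\hat X_2=(\sigma_n+o(1))X_0+S\mu_n+\sum_{i=1}^no(1)\,x_1^i\qquad\text{on }\mathcal A_{n,d}.$$
*Here each $o(1)$ is a scalar that tends to zero as $d\to\infty$, uniformly on $\mathcal A_{n,d}$.*

**Corollary 1 (Learned and exact flows).** *Let $v$ be a unit vector independent of $X_0$. On $\mathcal A_{n,d}$, up to errors that vanish as $d\to\infty$,*
$$\frac{v\cdot(X_2-\hat X_2)}{\sqrt d}=S\,\frac{v\cdot(\lambda\mu-\eta)}{(\lambda+n)\sqrt d}.$$
*In particular, this vanishes for $v\perp\mu,\eta$, and*
$$\frac{\mu\cdot(X_2-\hat X_2)}{d}=\frac{S\lambda}{\lambda+n},\qquad \frac{\eta\cdot(X_2-\hat X_2)}{\sigma^2nd}=\frac{-S}{\lambda+n}.$$

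These are the $O(1/n)$ estimates of Result 3 in [AI], with exact constants, in the normalization of their Appendix C. For the unit vector $\eta/\|\eta\|$ the error has size $\sigma\sqrt n/(\lambda+n)$. So the rate $O(1/n)$ stated in their main text fails in that direction.

An exceptional event is also necessary. Every label vector has positive probability, and given the labels, $\hat X_2$ does not depend on $p$ while $S$ does.

**Corollary 2 (Recovery of $p$ and $\sigma^2$).** *Fix any $\kappa>0$ and deterministic unit vectors $v\perp\mu$. As $d\to\infty$ and then $n\to\infty$, in distribution,*
$$\frac{\mu\cdot\hat X_2}d\to p\,\delta_1+(1-p)\,\delta_{-1},\qquad v\cdot\hat X_2\to\mathcal N(0,\sigma^2).$$

This is Corollary 6 of [AI]. They divide the second quantity by $\sqrt d$, which would make its limit zero. The proofs for this section are in Appendix C.

## A Proof of Proposition 1

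The function $F_a(y)=p\Phi(y-a)+(1-p)\Phi(y+a)$ satisfies $\partial_aF=-\tanh(ay+h)\,\partial_yF$. Hence $F_a(\nu_a)=\Phi(\nu_0)$, which gives the law of $\nu_a$. If $S=1$, the same identity gives
$$0<\frac{\Phi(\nu_0)-(1-p)}p\le\Phi(\nu_a-a)\le\Phi(\nu_0)<1,$$
so $\nu_a-a$ is bounded. The case $S=-1$ is symmetric.

Put $A=\tau\sqrt d/\Gamma$, so that $dA/d\tau=\alpha\sqrt d/\Gamma^3$. By (2) and (3), $Y=X/\Gamma$ solves $dY/dA=e_0\tanh(A\,e_0\cdot Y+h)$. Therefore $Y=X_0+(\nu_A-\nu_0)e_0$. At $\tau=1$ we have $\Gamma=\sigma$ and $A=\sqrt d/\sigma$, which gives the last claim. ∎

## B Proofs of learning results

**Notation.** Put $s=s_I$ and
$$e_i=\frac{z_i}{\sqrt d},\quad y_i=e_0+\sigma e_i,\quad U=\frac u{\sqrt d},\quad W=\frac w{\sqrt d},\quad a=\tau\sqrt d,\quad \gamma=1-c\tau .$$
Then $x=\alpha x_0+asy_I$ and
$$\psi=\tanh T,\qquad T=g_I+\alpha\|W\|Z,\qquad g_i=aW\cdot y_i+s_ib,$$
where $Z$ is standard normal and independent of $I$. We also write $V=Q-M^2$ and $\chi=1-Q=\mathsf E\operatorname{sech}^2T$.

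**Conventions.** We condition on data for which the Gram matrix of $e_0,\dots,e_n$ is entrywise within $d^{-1/4}$ of the identity. This has probability tending to one as $d\to\infty$. In statements about large $n$, we also assume that the class sizes $n_\pm$ satisfy $|n_+/n-p|\le n^{-1/3}$. This has probability tending to one as $n\to\infty$.

The dimension is always large in terms of the other fixed parameters. The symbol $o(1)$ refers to $d\to\infty$ and is uniform over such data. Constants $C$ depend only on $p,\sigma,\lambda,\ell$, while $C_n$ and $C_K$ may also depend on their subscript.

### B.1 Reduction to the hidden neuron

Gaussian integration by parts gives $\mathsf E[x_0\phi]=\alpha\chi W$. Expanding the square in $L=\hat{\mathcal R}_\tau/(nd)$ therefore gives
$$L=c^2\alpha^2+\mathsf E\|U\psi-\gamma y_I\|^2+\frac{2c\alpha^2\chi}{\sqrt d}\,U\cdot W+\frac{\lambda\|U\|^2+\ell\|W\|^2}n. \tag{5}$$

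**Lemma 1.** *At a minimizer, $|c-1|+|\gamma|+\|U\|+\|W\|\le C_n\alpha$, and $U,W\in\operatorname{span}(y_1,\dots,y_n)$.*

*Proof.* The network $f(x)=x$ has $L\le C\alpha^2$, so the penalties bound $U$ and $W$. To bound $c-1$, take $L^2$ norms in
$$(c-1)x=(f(x)-x_1^I)-u\phi-(x-x_1^I)$$
and use $\mathsf E\|x\|^2\ge d/2$. The bound on $\gamma=\alpha-\tau(c-1)$ follows.

Let $U',W'$ be the components orthogonal to the span. The term $W'\cdot x$ acts as an independent random bias. With $b'=b+\alpha W'\cdot x_0$, equation (5) becomes
$$L=\mathbb E_{b'}L(c,U-U',W-W',b')+\Big(Q+\frac\lambda n\Big)\|U'\|^2+\frac\ell n\|W'\|^2+\frac{2c\alpha^2\chi}{\sqrt d}U'\cdot W'.$$
The first term is at least $\min L$. The rest is positive for large $d$ unless $U'=W'=0$. ∎

In particular, the field in (2) is uniformly Lipschitz with linear growth, so the flow is defined up to $\tau=1$.

Next we estimate $\Delta$. Since $M^2\le\mathsf E\pi_I^2\le Q$, there is $\vartheta\in[0,1]$ such that
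$$(\lambda+nQ)\Delta=\frac{n+\sigma^2}{\lambda+n}\lambda\chi+(n+\vartheta\sigma^2)V.$$
Hence
$$\frac1C\,\frac{\chi+nV}{1+nQ}\le\Delta\le C\,\frac{\chi+nV}{1+nQ}. \tag{6}$$
Since $\chi+V=1-M^2$, for $M\ge0$ it follows that
$$\Delta/C\le1-M\le\chi+V\le Cn\Delta. \tag{7}$$
For the first inequality, use $Q\ge1/4$ in (6) when $M\ge1/2$, and $\Delta\le C$ otherwise.

**Lemma 2.** *Uniformly over $\tau$, $b$ and bounded $(c,W)$, the optimal $U$ and the resulting loss are*
$$U=\frac{\gamma\sum_i\pi_iy_i}{\lambda+nQ}+o(1), \tag{8}$$
$$\min_UL=c^2\alpha^2+\gamma^2(\varsigma+\Delta)+\frac\ell n\|W\|^2+o(1)\,\Delta, \tag{9}$$
*where $\varsigma=\sigma_n^2+o(1)$ depends only on the data.*

*Proof.* By the sign symmetry we may assume $M\ge0$. Completing the square in (5) gives (8) and
$$\min_UL=c^2\alpha^2+\gamma^2\big(\mathsf E\|y_I\|^2-J(\pi,Q)\big)+\frac\ell n\|W\|^2+o(1)\chi,\qquad J(\pi,Q)=\frac{\|\sum_i\pi_iy_i\|^2}{n(\lambda+nQ)}.$$
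We have $y_i\cdot y_j\to1+\sigma^2\delta_{ij}$. Thus $J$ converges in $C^1([-1,1]^n\times[0,1])$ to the last fraction in (4). By (7),
$$J(\mathbf 1,1)-J(\pi,Q)=\Delta+o(1)(1-M+\chi)=\Delta+o(1)\Delta .$$
Take $\varsigma=\mathsf E\|y_I\|^2-J(\mathbf 1,1)$. ∎

Up to $o(1)$, (9) is a uniformly convex quadratic in $c$. So at a minimizer, uniformly in $\tau$,
$$c=\frac{\tau\Sigma}{\alpha^2+\tau^2\Sigma}+o(1),\qquad\gamma=\frac{\alpha^2}{\alpha^2+\tau^2\Sigma}+o(1),\qquad \Sigma=\sigma_n^2+\Delta\in[1/C,C]. \tag{10}$$

### B.2 First Phase

Let $a\le K$ with $K$ fixed. By (10), $c=o(1)$ and $\gamma=1+o(1)$. By (9), the trained neuron minimizes $\Delta+\ell\|W\|^2/n$ up to $o(1)$ among neurons with bounded $W$.

*Proof of Theorem 1(i).* Here $a=\kappa t$. The identities for $m$, $q^i_\eta$ and $q$ follow from (8), and the one for $r$ follows from Lemma 1. The objective is continuous in $(\omega,(p_\eta^i)_i,r,b,\alpha)$. Any values of $\omega$ and the $p^i_\eta$ are attained in the limit by $W=\omega e_0+\sum_ip^i_\eta e_i$. Hence every limit point of the trained parameters is a minimizer, and Lemma 1 keeps them in a compact set. ∎

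Theorem 1(ii) is the case $a=\kappa t$ of the next lemma.

**Lemma 3.** *For large $n$ and $d\ge d_0(n,K)$, we have $\|U\|+\|W\|\le C_K$ for all $a\le K$. For each fixed $a\in(0,K]$, along any sequence with $n\to\infty$ and $d\ge d_0(n,K)$,*
$$\|U-e_0\|+\|W-ae_0\|+|b-h|\to0 .$$

*Proof.* Choose $d_0$ so that all $o(1)$ terms below are at most $1/n$. Since $\mathsf E\pi_I^2\le Q$, definition (4) gives
$$\Delta=\min_{k\in\mathbb R}\Big\{\mathsf E(k\phi-s)^2+\frac\lambda nk^2\Big\}+O(1/n), \tag{11}$$
with the minimum at $k=nM/(\lambda+nQ)$. From now on $k\ge0$ denotes this value for the trained neuron.

Let $P$ be the law of $(s,x)$, and let $P_0$ be the law of $(s,\alpha x_0+ase_0)$. Write $B=\mathsf E[s\mid x]$. Under $P_0$, the corresponding posterior mean is the neuron
$$\phi_0(x)=\tanh\big(a\,e_0\cdot x/\alpha^2+\tfrac12\log(n_+/n_-)\big).$$
Pinsker's inequality, the chain rule for relative entropy and $\log y\le y-1$ give
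$$\tfrac12\mathsf E(B-\phi_0)^2\le\mathrm{KL}(P\|P_0)\le\int\frac{dP}{dP_0}\,dP-1=\sum_\pm\frac1{nn_\pm}\sum_{i,j:\,s_i=s_j=\pm1}\big(e^{a^2\sigma^2e_i\cdot e_j/\alpha^2}-1\big)\le\frac{C_K}n.$$
The last step holds because the terms with $i\ne j$ are $o(1)$.

Now compare the trained neuron with $\phi_0$ using (11), and subtract $\mathsf E(B-s)^2$ from both sides. By orthogonality of conditional expectation,
$$\mathsf E(k\phi-B)^2+\frac{\lambda k^2+\ell\|W\|^2}n\le\mathsf E(\phi_0-B)^2+\frac{C_K}n\le\frac{C_K}n .$$
Thus $k+\|W\|\le C_K$ and $\mathsf E(k\phi-\phi_0)^2\le C_K/n$. By (8),
$$\|U-ke_0\|\le\frac{\sigma\sqrt{2nQ}}{\lambda+nQ}+o(1), \tag{12}$$
so $U$ is bounded too.

Fix $a>0$. Pass to a subsequence along which $k$, $\omega$, $\varrho=\|W-\omega e_0\|$ and $b\in[-\infty,\infty]$ converge, and use the same letters for their limits. Since $\mathsf E(W\cdot e_I)^2\le2\|W\|^2/n\to0$, we obtain
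$$k\tanh(\omega Y+\varrho Z'+b)=\tanh(aY+h)\quad\text{almost surely},$$
where $Y\sim p\,\mathcal N(a,1)+(1-p)\,\mathcal N(-a,1)$ and $Z'$ is an independent standard normal.

By continuity this holds for all real $Y$ and $Z'$. The right side is nonconstant and does not involve $Z'$, so $k>0$, $b$ is finite and $\varrho=0$. Letting $Y\to\infty$ gives $k=1$, and then $\omega=a$ and $b=h$. Finally, $Q$ has a positive limit, so the right side of (12) tends to zero. ∎

### B.3 Second Phase

Consider the neuron $W=\rho e_0$, $b=0$, where $0<\rho\le\min(a,C_n)$. Since $1-\tanh T\le e^{-T}$, it satisfies
$$1-M\le\exp\big(-(1-o(1))a\rho+\rho^2/2\big)\le e^{-a\rho/3}.$$
Fix $\delta>0$. For $\tau\le1-\delta$, (10) gives $\alpha^2/C\le\gamma\le C\alpha^2$. Compare the trained neuron with this one in (9), keeping the same $c$. By (7), the trained neuron satisfies
$$\alpha^4\Delta+\frac{\|W\|^2}n\le C\Big(e^{-a\rho/3}+\frac{\rho^2}n\Big). \tag{13}$$

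*Proof of Theorem 2.* Taking $\rho=d^{-1/4}$ gives $\Delta=o(1)$, uniformly for $\tau\in[\delta,1-\delta]$. By (7), $\chi\to0$ and $\pi_i\to1$. Now (8) and (10) give the first claim, with the same uniformity. The case $\tau=1$ follows from Lemma 1.

With frozen noise, the bounds in Lemma 1 have the same proof, so we may again assume $\tau<1$. The data term of the loss is $\mathsf E\|U\psi-\tilde y_I\|^2$, where $\tilde y_i=\gamma y_i-c\alpha s_ix_0^i/\sqrt d$. These vectors have Gram matrix $\gamma^2+\beta\delta_{ij}+o(1)$ in probability, with $\beta=\gamma^2\sigma^2+c^2\alpha^2$. Completing the square gives $U=\sum_i\pi_i\tilde y_i/(\lambda+nQ)$. Apart from $\ell\|W\|^2/n+o(1)$, the resulting loss is
$$\gamma^2+\beta-\frac{n\gamma^2M^2+\beta Q}{\lambda+nQ}\ \ge\ \gamma^2\sigma_n^2+c^2\alpha^2\Big(1-\frac1{\lambda+n}\Big),$$
because $M^2\le Q\le1$.

The neuron $W=d^{-1/4}e_0$, $b=0$ attains this bound in the limit. So $c$ tends to the minimizer of the right side, and equality holds in the limit. At that minimizer $\gamma>0$, so equality forces $\pi_i\to1$. ∎

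## C Proofs for generation

### C.1 The trained neuron has a margin

Past the speciation window, the neuron must give the right label on the generated path as well as on the training set. The next lemma shows that it does so on wide slabs around $\pm ae_0$.

**Lemma 4.** *There is $\zeta\in(0,1)$, depending only on $p,\sigma,\lambda,\ell$, with the following property. For each $\varepsilon\in(0,1)$ there is $K_0$ such that, if $n,a\ge K_0$, $\tau\le1-\delta$ and $d\ge d_0(n,\delta,\varepsilon)$, then*
$$\chi\le\varepsilon,\qquad\|U-\gamma e_0\|\le\varepsilon\alpha,$$
*and*
$$|\phi(\pm ae_0+v)\mp1|\le\chi^\zeta\quad\text{whenever }|W\cdot v|\le\zeta a\|W\| .$$

*Proof.* Call a quantity *small* if it tends to zero as $K_0\to\infty$, uniformly over the stated range. Put $N=na^2$ and $H=a\|W\|$. For large $d$ we have $\alpha\ge1/\log N$, since either $\alpha\ge1/2$ or $N\ge d/4$.

Apply (13) with $\rho=\min(a,\,3\log N/a)$. There are two cases.

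- **(A)** If $a^2\le3\log N$, then $a\le C_n$, so $\alpha=1-o(1)$. Also $1/n\le a^2e^{-a^2/3}$, so $\Delta\le Ca^4e^{-a^2/3}$.
- **(B)** Otherwise, $\Delta\le C(\log N)^6/N$ and $H\le C\log N$.

In both cases $\Delta$ is small. Then (6) forces $nQ\ge1$, and hence
$$V\le C\Delta Q,\qquad M^2\ge Q/2,\qquad \mathsf P(T\le0)\le V/M^2\le C\Delta. \tag{14}$$

We need two bounds on $\chi$. Since $\mathsf E(\phi-Ms)^2=V$, the standard deviation of $\phi$ is at least $M\operatorname{sd}(s)-\sqrt V\ge\sqrt Q/C$. In particular, $W\ne0$ and $b$ is finite. The same standard deviation is at most $CH$, because $\tanh$ is 1-Lipschitz. Thus $Q\le CH^2$. Integration by parts gives $\alpha\|W\|\chi=\mathsf E[\psi Z]\le\sqrt V$. Together with (14) and (7), this yields
$$\chi^2\le Ca^2\Delta/\alpha^2,\qquad\chi\le Cn\Delta. \tag{15}$$

We claim that $\chi$ is small, and that $g_i\ge H/C$ for all but a small fraction of the indices.

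In case (A), $\chi$ is small by the first bound in (15). An index with $g_i\le H/2$ has
$$\mathsf P(T\le0\mid I=i)\ge\Phi\big(-a/(2\alpha)\big)\ge e^{-a^2/4}.$$
By (14), the fraction of such indices is at most $Ca^4e^{-a^2/12}$.

In case (B), multiplying the two bounds in (15) gives $\chi^3\le C(\log N)^{14}/N$, so $\chi\le N^{-1/4}$. Markov's inequality for $\operatorname{sech}^2T$ gives
$$\mathsf P\big(|T|\le\tfrac19\log N\big)\le N^{2/9}\chi\le N^{-1/36}.$$
With (14), this shows that $\mathsf P(T\le\frac19\log N)$ is small. Since $g_i$ is the median of $T$ given $I=i$, all but a small fraction of the indices have $g_i\ge\frac19\log N\ge H/C$. This proves the claim.

Now $g_i=aW\cdot e_0+s_ib+a\sigma W\cdot e_i$, and the last term has mean square at most $CH^2/n$ over $i$. Each class therefore contains an index for which $g_i\ge H/C$ and the last term is a small multiple of $H$. Using one such index from each class gives
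$$aW\cdot e_0-|b|\ge H/C_1$$
for a constant $C_1\ge1$. In particular $|b|\le H$, so Jensen's inequality gives $\chi\ge e^{-2\mathsf E|T|}\ge e^{-C_2H}$ for a constant $C_2\ge1$. Set $\zeta=1/(2C_1C_2)$. If $|W\cdot v|\le\zeta H$, then
$$|\phi(\pm ae_0+v)\mp1|\le e^{-H/(2C_1)}\le\chi^\zeta .$$

Finally, $1-Q=\chi$ and $1-M\le\chi+V$ are small, and $\|\sum_i\pi_ie_i\|\le\sqrt{2n}$. So (8) and $0<\gamma\le C\alpha^2$ give the bound on $U$. ∎

### C.2 Proof of Theorem 3

Let $G(\tau)=\exp\int_0^\tau\frac{c-1}\alpha\,d\tau'$. By Lemma 1 the integrand is bounded by $C_n$. Theorem 2 and bounded convergence then give
$$G=\sqrt{\alpha^2+\tau^2\sigma_n^2}+o(1)$$
uniformly on $[0,1]$. In particular, $1/C\le G\le C$.

We use $a=\tau\sqrt d$ as the time variable. For any vector $v$ that is constant in time, (2) is equivalent to
$$\frac d{da}\,\frac{\hat X-GX_0-av}G=\frac{U\phi(\hat X)-\gamma v}{\alpha G}. \tag{16}$$
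We apply this identity with three choices of $v$.

**The mode is selected.** Take $v=0$ and $a\le K$, where $\alpha$ and $G$ are $1+o(1)$. Put $Y=X_0+(\nu_a-\nu_0)e_0$, so that $dY/da=e_0\tanh(ae_0\cdot Y+h)$. The distance $D=\|\hat X/G-Y\|$ satisfies
$$D(a)\le C_K\int_0^aD+\int_0^K\Big(\Big\|\frac U{\alpha G}-e_0\Big\|+\min\big\{2,\,|(GW-ae_0)\cdot Y+b-h|\big\}\Big)\,da.$$
Given the data, $(GW-ae_0)\cdot X_0$ is a centered Gaussian with variance $\|GW-ae_0\|^2$. Also $\|Y-X_0\|\le K$. By Lemma 3 and bounded convergence, the last integral tends to zero in mean as $d\to\infty$ and then $n\to\infty$. Gronwall's inequality gives $D(K)\to0$.

Define $E=\hat X-GX_0-Sae_0$. By the definition of $\Lambda$,
$$\lim_n\limsup_d\mathbb P\big(\|E(K)\|>\Lambda+1\big)=0\qquad\text{for every }K. \tag{17}$$

**The mode is kept.** Call a time $a\in[0,\sqrt d]$ *bad* if $G|W\cdot X_0|>\zeta a\|W\|/2$, and let $\mathcal B$ be the Lebesgue measure of the bad times. Since $X_0$ is independent of the data, Fubini's theorem gives
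$$\mathbb E[\mathcal B\mid\text{data}]\le\int_0^\infty\mathbb P(|Z|>a/C)\,da\le C. \tag{18}$$

Apply Lemma 4 with $n,K\ge K_0$, and consider times $a\ge K$ with $\tau\le1-\delta$. If $a$ is not bad and $\|E(a)\|\le\zeta a/2$, then
$$|\phi(\hat X)-S|\le\chi^\zeta\le\varepsilon^\zeta. \tag{19}$$
Take $v=Se_0$ in (16). The right side has norm at most $C\varepsilon^\zeta$ when (19) holds, and at most $C$ at all the times considered. So, up to the first time at which $\|E(a)\|\ge\zeta a/2$,
$$\|E(a)\|\le C_3\big(\|E(K)\|+\mathcal B+\varepsilon^\zeta a\big),$$
where $C_3\ge1$ depends only on $p,\sigma,\lambda,\ell$.

Fix $\varepsilon$ so that $C_3\varepsilon^\zeta\le\zeta/4$. Let $\mathcal A^K$ be the event that the data satisfy our conventions and
$$C_3\big(\|E(K)\|+\mathcal B\big)<\zeta K/4 .$$
On this event there is no such first time, so (19) holds at every time considered that is not bad. The event does not depend on $\delta$.

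By (17) and (18), $\liminf_n\liminf_d\mathbb P(\mathcal A^K)\to1$ as $K\to\infty$. We may therefore take $\mathcal A_{n,d}=\mathcal A^{K(n)}$, with $K(n)\to\infty$ slowly enough.

**The endpoint.** Fix a large $n$ and work on $\mathcal A_{n,d}$. Integrating (16) with $v=S\mu_n/\sqrt d$ gives
$$\frac{\hat X_2-G(1)X_0-S\mu_n}{\sqrt d}=G(1)\int_0^1\frac{U\phi(\hat X)-S\gamma\mu_n/\sqrt d}{\alpha G}\,d\tau .$$
By Lemma 1, the integrand lies in $\operatorname{span}(y_1,\dots,y_n)$ and has norm at most $C_n$.

On $[\delta,1-\delta]$, the proof of Theorem 2 gives $\chi=o(1)$ and $U=\gamma\mu_n/\sqrt d+o(1)$. By (19), the integrand is then $o(1)$ there, except at the bad times. These have $\tau$-measure at most $K(n)/\sqrt d$. Since $\delta$ is arbitrary, the integral is $o(1)$.

The limiting Gram matrix of the $y_i$ is invertible, so the coefficients of the integral in the $y_i$ are also $o(1)$. Since $G(1)=\sigma_n+o(1)$ and $\sqrt d\,y_i=s_ix^i_1$, the theorem follows. ∎

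### C.3 Proofs of the corollaries

By Proposition 1 and Theorem 3, on $\mathcal A_{n,d}$,
$$X_2-\hat X_2=(\sigma-\sigma_n)X_0+S\,\frac{\lambda\mu-\eta}{\lambda+n}+R,\qquad \frac{\|R\|}{\sqrt d}\to0.$$
Corollary 1 follows because $v\cdot X_0\sim\mathcal N(0,1)$, $\mu\cdot\eta/d\to0$ and $\|\eta\|^2/d\to n\sigma^2$.

For Corollary 2, Theorem 3 gives $\mu\cdot\hat X_2/d-Sn/(\lambda+n)\to0$ on $\mathcal A_{n,d}$, and $\mathbb P(S=1)=p$. For a deterministic unit vector $v\perp\mu$, each $v\cdot x_1^i$ has law $\mathcal N(0,\sigma^2)$. So on the same event,
$$v\cdot\hat X_2-\sigma_n\,v\cdot X_0-S\,v\cdot\mu_n\to0 .$$
The variable $v\cdot\mu_n$ is centered with variance $n\sigma^2/(\lambda+n)^2$, and $\sigma_n\to\sigma$. Letting $n\to\infty$ proves both limits. ∎
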